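# Minimax Regret for Socially Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in which one policy serves $n$ agents with different reward functions. For $S$ states, $A$ actions and $T$ episodes of length $H$, Mandal and Gan placed the regret for Nash social welfare between $\Omega(n(H/2)^n\sqrt{SAT})$ and $\tilde O(nH^{n+1}S\sqrt{AT})$. We improve both bounds and show that the minimax regret is $H^n\min\{T,\sqrt{nSAT}\}$ up to logarithmic factors. This holds for every $n$ and $T$, with no burn-in term. The same algorithm attains the optimal rate $H\min\{T,\sqrt{SAT}\}$ for minimum welfare and generalized Gini welfare. Its policies use randomization and memory within an episode. For a learner restricted to Markov policies, we match these rates up to a further factor of $\sqrt S$.

## 1 Introduction

When a sequential decision affects several groups of people, maximizing total reward can leave some of them with very little. A planner may instead maximize a fairness measure of the groups' expected returns. Mandal and Gan [MG22] gave an axiomatic case for Nash social welfare, the product of these returns. They also proved regret bounds for learning it, and two other measures, in an unknown Markov decision process (MDP).

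Their bounds leave the statistical cost of fairness undetermined. For Nash welfare, the upper and lower bounds differ by a factor of $2^nH\sqrt S$, and closing the gaps is one of their open problems. How does the regret depend on the number of agents? Does a nonlinear objective force the learner to pay for all $S^2A$ transition probabilities, at least while $T$ is moderate? We answer both questions.

### 1.1 Contributions

- For Nash welfare ($\mathrm{NW}$), we give an algorithm with regret $\tilde O(H^n\sqrt{nSAT})$ for all values of the parameters. This improves the main regret bound of [MG22] by a factor of $H\sqrt{nS}$. We prove a matching lower bound.
- For minimum welfare ($\mathrm{MW}$) and generalized Gini welfare ($\mathrm{GGW}$), the algorithm has regret $\tilde O(H\sqrt{SAT})$, again for all $T$. The dependence on $n$ is polylogarithmic. Fairness is measured in each episode, so errors cannot cancel over time.
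- These bounds use policies with a random seed and a counter, whereas the learner of [MG22] plays Markov policies. The benchmark is the same for both classes, and our lower bound covers both. With Markov policies only, we still improve the Nash welfare bound by a factor of $H\sqrt n$.

| | Upper bound [MG22] | Lower bound [MG22] | Minimax regret (this paper) | Markov upper bound (this paper) |
|---|---|---|---|---|
| NW | $nH^{n+1}S\sqrt{AT}$ | $n(H/2)^n\sqrt{SAT}$ | $H^n\min\{T,\sqrt{nSAT}\}$ | $H^nS\sqrt{nAT}$ |
| MW, GGW | $H^2S\sqrt{AT}$ | $\sqrt{HSAT}$ | $H\min\{T,\sqrt{SAT}\}$ | $HS\sqrt{AT}$ |

*Table 1: Regret bounds, without constants and logarithmic factors.*

### 1.2 Related Work

**Nash Welfare in Bandits.** Hossain, Micha and Shah [HMS21] introduced the problem with one state. Jones, Nguyen and Nguyen [JNN23] obtained regret $\tilde O(\sqrt{nAT}+nA)$. They observed that a large product forces most agents to have small loss, and our Lemma 1 is a version of this idea. They also obtain $\tilde O(\sqrt{AT}+n^2A)$ when the agents' rewards are drawn separately. In an MDP the agents share a trajectory, and our lower bound shows that $\sqrt n$ is then unavoidable. The geometric mean of the returns has a different rate [ZVL24].

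**Multi-Objective Reinforcement Learning.** Ju, Ghosh and Shroff [JGS24] extend optimistic planning to proportional and $\alpha$-fairness. For linear objectives with adversarial weights, Wu, Braverman and Yang [WBY21] prove regret $\tilde O(H\sqrt{\min\{n,S\}SAT})$. They also state a matching lower bound, but Wang [Wan26] points out that a lemma behind it fails under their normalization of the weights. Wang obtains logarithmic dependence on $n$ for discounted MDPs with a simulator, by chaining over sparse mixtures of rewards. We use sparse mixtures in the same spirit. Chen and Zhang [CZ26] combine replay, multiplicative weights and mixture policies to learn a separate policy for each of $n$ rewards. These results concern linear objectives.

**Episodic Reinforcement Learning.** With one agent and time-homogeneous transitions, the bound of [ZJD21, LO25] is $\tilde O(H\sqrt{SAT}+HS^2A)$. We avoid the second term. Bonuses of order $1/N$ and the quadratic correction in Lemma 3 follow the quasi-optimism of Lee and Oh [LO25]. The union bound over update histories is due to Zhang, Chen, Lee and Du [ZCLD24]. With a simulator, Jin et al. [JKSW24] limit the progress of value iteration and estimate increments from fresh samples, and [Opt26] organizes such increments dyadically. Our planner builds on both ideas. It adds a multiplicative error guarantee that is uniform over weights on the agents and remains valid under online exploration.

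**Online Learning.** We use the Prod update [CMS07], and we choose targets in a manner similar to response-based approachability [BS15]. Feeding a simulated learner from queues of real observations is an idea from delayed-feedback bandits [JGS13].

## 2 Preliminaries

The MDP has $S$ states, $A$ actions, an initial distribution $\rho$, and rewards $r_1,\dots,r_n$ with values in $[0,1]$. As in [MG22], the transition kernel $P$ is time-homogeneous and is the only unknown. A transition is observed after each step $h<H$. We write $x=(s,a)$ for a state-action pair. The mean and variance of $f(s')$ under $s'\sim P(\cdot\mid x)$ are $P_xf$ and $\mathrm{Var}_xf$.

A policy may be randomized and may depend on the history of the episode. Its value for agent $i$ is $V^\pi(r_i)=\mathbb E_\pi\sum_{h=1}^Hr_i(s_h,a_h)$. Every policy has the same values as some randomized Markov policy [Put94, Theorem 5.5.1], so the optimal policy $\pi^\star$ can be taken to be Markov. We work with costs and losses,

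$$c_i(x)=\frac{1-r_i(x)}H,\qquad \ell_i(\pi)=1-\frac{V^\pi(r_i)}H\in[0,1].$$

**Fairness Measures.** We write each measure as a scale factor times a function $\Phi(\ell(\pi))$.

- Nash welfare has scale $H^n$ and $\Phi(z)=\prod_i(1-z_i)$.
- Generalized Gini welfare has scale $H$ and $\Phi(z)=\min_\sigma\sum_iq_i(1-z_{\sigma(i)})$. Here $q$ is a nonincreasing probability vector and $\sigma$ ranges over permutations.
- Minimum welfare is the case $q_1=1$.

Call $\Phi:[0,1]^n\to[0,1]$ *$\Lambda$-regular* if it is continuous and quasi-concave, and for all $\alpha,\zeta\ge0$,

$$y\le(1+\alpha)z+\zeta\mathbf 1\quad\Longrightarrow\quad\Phi(z)-\Phi(y)\le\alpha+\Lambda\zeta.\tag{1}$$

**Lemma 1.** *Nash welfare is $n$-regular. The other two measures are $1$-regular.*

*Proof.* The other two are concave, nonincreasing and $1$-Lipschitz in the sup norm. The product is log-concave. Replacing $y$ by $\max(y,z)$ and telescoping gives

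$$\Phi(z)-\Phi(y)\le\sum_i(\alpha z_i+\zeta)\prod_{k\ne i}(1-z_k)\le\alpha+n\zeta.$$

The last step holds because $\sum_iz_i\prod_{k\ne i}(1-z_k)$ is the probability that exactly one of $n$ independent events occurs. ∎

## 3 Learning

**Regret.** If $\pi_t$ is the policy in episode $t$, the regret for a measure $\mathbb F$ is

$$\mathrm{Reg}_{\mathbb F}(T)=\sum_{t=1}^T\big(\mathbb F(\pi^\star)-\mathbb F(\pi_t)\big).$$

The terms are nonnegative, so for upper bounds we may round $T$ up to a multiple of $100$. Given $\delta\in(0,1)$, set

$$L=\Big\lceil100\ln\frac{2nSAHT}\delta\Big\rceil,\qquad\epsilon=\min\Big\{\frac1{100},\sqrt{\frac{\Lambda L^9SA}T}\Big\},\qquad\kappa=\frac\epsilon{L^3},\qquad\beta_0=\frac{2L}\epsilon.$$

Let $J=2^K$ be the least power of two that is at least $HT$. Then $K+1\le L/50$.

**Algorithm.** The learner balances the agents inside a simulation and plays only the resulting mixtures. Each pair $x$ has a queue of observed next states, and the simulation uses each queue entry once. The pair also has a sample size $N_x$, initially $1$, and a bonus $\beta_x$, initially $\beta_0$. The list $(N_x,\beta_x)_x$ is the *configuration*.

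> **Algorithm 1: Simulate and Replay.** Repeat until $T/100$ episodes have been simulated and replayed.
>
> 1. Open a block, and let $\lambda$ be uniform on the agents.
> 2. Call the planner with $\lambda$. If it reports a failed test at a pair $x$, double $\beta_x$ and go to step 6. Otherwise it returns a policy $\pi^m$ and a number $v^m\in[0,1]$, where $m$ counts simulated episodes.
> 3. Choose a target $z^m\in\arg\max\{\Phi(z):z\in[0,1]^n,\ \langle\lambda,z\rangle\ge v^m\}$.
> 4. Simulate $\pi^m$ from $s_1\sim\rho$. At each step $h<H$, the episode is *interrupted* at the current pair $x$ with probability $1/N_x$. Otherwise the next state is taken from the queue of $x$. Let $C^m$ be the vector of the agents' total costs, or $\mathbf 1$ if the episode was interrupted. Multiply each $\lambda_i$ by $1+\epsilon\big((1-10\epsilon)C^m_i-z^m_i\big)$ and normalize.
> 5. If a pair $x$ has now had $L^2$ interruptions at its current $N_x$, double $N_x$ and go to step 6. If $m=T/100$, go to step 6. Otherwise return to step 2.
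> 6. Let $I$ be the set of simulated episodes in the block. For $100|I|$ real episodes, play the uniform mixture of $(\pi^m)_{m\in I}$, and add the transitions to the queues. If some $N_x$ was doubled, build a new dataset for $x$ from its queue.

If a queue runs out or some $N_x$ exceeds $HT$, the learner gives up and plays arbitrarily. We show that this is unlikely.

**Optimistic Planning.** The planner receives $\lambda$ and approximately minimizes the cost $c_\lambda=\sum_i\lambda_ic_i$. It runs $J$ iterations, and iteration $j$ works at resolution $\tau_j=1-j/J$. It has four parts.

*(a) Sparse costs.* For $k=1,\dots,K$, draw a list of $16\cdot4^kL$ agents independently from $\lambda$, and let $\hat c_k$ be the average of their costs. Redraw the list until $|\sqrt{H\hat c_k}-\sqrt{Hc_\lambda}|\le2^{-k-2}$ at every pair. For $0\le j<J$, put

$$c^j=\max\{\underline c_k:2^{-k}>\tau_j/2\},\qquad\text{where}\quad\underline c_0=0,\quad\underline c_k=\tfrac1H\big(\sqrt{H\hat c_k}-2^{-k-2}\big)_+^2.$$

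*(b) Datasets.* For $1\le b<J$, let $2^k$ be the largest power of two dividing $b$, and set

$$b^-=b-2^k,\qquad\eta_b=2^k/J,\qquad\theta_b=\kappa/(\eta_b\tau_b).$$

Note that $\eta_b\le\tau_b$ and $\tau_{b^-}\le2\tau_b$. Let $\mathrm{ch}(j)$ be the set of nonzero terms of $j,j^-,(j^-)^-,\dots$. It has at most $K$ elements.

A dataset for $x$ with $N_x\ge2$ contains, for every $b$, a batch of $\nu_b=\lfloor N_x\eta_b/\tau_b\rfloor$ pairs of next states. It also contains a holdout of $N_x$ next states, whose empirical distribution is $\hat P_x$. Its total size is at most $N_x+2N_xK(K+1)\le L^2N_x$.

*(c) Iteration.* Let $w_h=(H+1-h)/H$, and for $y\ge0$ define

$$F^j_h(y)=\min_{\gamma\in[\epsilon,1]}\big\{(1+\gamma)y+\tau_j^2w_h/\gamma\big\}.$$

We maintain lower estimates $V^j_h(s)$ and upper estimates $U^j_h(s)=F^j_h(V^j_h(s))$, starting from $V^0=0$ and keeping $V^j_{H+1}=0$. Write $W^b=V^b-V^{b^-}$.

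For $h<H$ and $N_x\ge2$, let $\mu_{b,h}(x)$ be the average, over the pairs $(y,y')$ in batch $b$, of

$$W^b_{h+1}(y)-\theta_b\big(W^b_{h+1}(y)-W^b_{h+1}(y')\big)^2.$$

An empty average is $0$. Define

$$E^j_h(x)=\sum_{b\in\mathrm{ch}(j)}\mu_{b,h}(x),\qquad Q^j_h(x)=c^j(x)+E^j_h(x)-\frac{2\beta_x}{N_x}.$$

For $h<H$ and $N_x=1$, set $Q^j_h(x)=0$. At the last step, set $Q^j_H=c^j$.

Let $\mathrm{cap}^j_h(s)\ge V^j_h(s)$ be the solution $y$ of $F^{j+1}_h(y)=U^j_h(s)$. For $j=0,\dots,J-1$, update

$$V^{j+1}_h(s)=\max\Big\{V^j_h(s),\ \min\big\{\mathrm{cap}^j_h(s),\ \min_aQ^j_h(s,a)\big\}\Big\}.$$

Call $j$ *tight* at $(h,s)$ if $\min_aQ^j_h(s,a)\le\mathrm{cap}^j_h(s)$. Index $0$ is always tight, because $Q^0\le0$.

*(d) Test and output.* The planner tests that

$$E^j_h(x)\le\hat P_xV^j_{h+1}+\beta_x/N_x\tag{2}$$

for all $j<J$, all $h<H$ and all $x$ with $N_x\ge2$. If a test fails, it reports one offending pair.

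Otherwise it returns $v=\langle\rho,V^{J-1}_1\rangle/(1+2\epsilon)$ and the following policy. Start with $j_0=J-1$. At step $h$, let $j_h$ be the largest index at most $j_{h-1}$ that is tight at $(h,s_h)$. Play an action minimizing $Q^{j_h}_h(s_h,\cdot)$.

For each of our three measures, step 3 of Algorithm 1 is a convex program in $n$ variables. The rest of the algorithm takes an expected number of arithmetic operations, including square roots, that is polynomial in $n,S,A,H,T$ and $L$.

**Theorem 1.** *For Nash social welfare and all $n,S,A,H,T$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_{\mathrm{NW}}(T)=O\big(H^n\sqrt{nSAT}\,L^{9/2}\big).$$

*Proof sketch.* The full proof is in Appendices A–C. It has four steps.

1. Each increment $W^b$ is independent of the batch that estimates it. Large increments depend on $\lambda$ only through short lists of agents. Hence the estimates are accurate for all $\lambda$ at once, with no factor of $S$ or $n$.
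2. Test (2) makes $v^m$ optimistic, so every target is at least as good as the optimal loss vector.
3. A law of total variance at each dyadic scale bounds the weighted loss of $\pi^m$ by $(1+8\epsilon)v^m$ plus errors. These errors total $\tilde O(SA/\epsilon)$.
4. The weight update transfers this bound to every agent in every block. Property (1) then gives normalized regret $O(\epsilon T)+\tilde O(nSA/\epsilon)$. ∎

The proof uses only regularity, so it also gives the next result.

**Theorem 2.** *For $\mathbb F\in\{\mathrm{MW},\mathrm{GGW}\}$, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Reg}_{\mathbb F}(T)=O\big(H\sqrt{SAT}\,L^{9/2}\big)$.*

Taking $\delta=1/T$ gives the same bounds in expectation. Theorem 2 also improves the $\tilde O(HS\sqrt{AT})$ bound that [MG22] prove for a weaker notion of regret.

### 3.1 Lower Bound on Regret

The instance in [MG22] has values near $H/2$, where the product is exponentially smaller than $H^n$. We use values near $H(1-\frac1{2n})$ instead. There, a rare failure that hits all agents together is hard to estimate and has a large effect on the product.

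**Theorem 3.** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $n,T\ge1$. For every learner there is an MDP on which*

$$\mathbb E\,\mathrm{Reg}_{\mathrm{NW}}(T)\ge\frac{H^n}{128}\min\big\{T,\sqrt{n(S-2)AT}\big\}.$$

*For $\mathrm{MW}$ and $\mathrm{GGW}$, the corresponding bound is $\frac H{128}\min\{T,\sqrt{(S-2)AT}\}$.*

The proof is in Appendix D. The second bound is the usual single-agent rate. Since the regret never exceeds $T$ times the scale factor, Theorems 1–3 give the minimax rates in Table 1.

### 3.2 Improved Bound for Markov Policies

The algorithm of [MG22] becomes optimal in $n$ and $H$ once its confidence sets are changed. Let $N_t(x)$ be one plus the number of transitions observed from $x$ before episode $t$. Let $\hat P_t$ be the empirical kernel, chosen arbitrarily at unvisited pairs. In episode $t$, maximize the welfare jointly over Markov policies and kernels $P'$ satisfying

$$\Big|\sqrt{P'(y\mid x)}-\sqrt{\hat P_t(y\mid x)}\Big|\le\sqrt{2L/N_t(x)}\qquad\text{for all }x,y,$$

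and play the maximizing policy.

**Theorem 4.** *With probability at least $1-\delta$, this learner has regret $O(H^nS\sqrt{nAT}\,L)$ for $\mathrm{NW}$, and $O(HS\sqrt{AT}\,L)$ for $\mathrm{MW}$ and $\mathrm{GGW}$.*

The proof is in Appendix E.

## 4 Discussion and Future Work

**Markov Policies.** Our policies have Markov equivalents, but computing them requires the true kernel. We do not know whether the remaining factor of $\sqrt S$ in Theorem 4 is necessary for a learner that must play Markov policies.

**Conclusion.** Up to logarithms, minimum and Gini welfare are as easy to learn as a single reward. Nash welfare costs a further factor of $\sqrt n$ after normalization. We have not optimized the constants or the powers of $L$, which are large. Reducing them, and extending the results to function approximation, are natural next steps.

# Appendix

## A Basic Inequalities

**Lemma 2.**

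*(a) If $|\theta(X-\mathbb EX)|\le1$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le\exp(0.72\,\theta^2\,\mathrm{Var}X)$.*

*(b) Let $X_m\in[0,1]$ be adapted, with conditional means $\bar X_m$. Fix $\theta\in(0,1]$ and an interval $I$. With probability at least $1-2e^{-L}$,*

$$\Big|\sum_I(X_m-\bar X_m)\Big|\le\theta\sum_I\bar X_m+L/\theta.$$

*(c) If $\hat p$ averages $\nu$ i.i.d. variables in $[0,1]$ with mean $p$, then $\Pr(|\sqrt{\hat p}-\sqrt p|\ge r)\le2e^{-\nu r^2}$.*

*Proof.* Part (a) follows from $e^y\le1+y+0.72y^2$ on $[-1,1]$. For (b), apply (a) conditionally, bound the variance by the mean, and use Markov's inequality. For (c), each tail at a point $q$ is at most $e^{-\nu\,\mathrm{kl}(q,p)}$ [Hoe63, Theorem 1], and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. ∎

We call an event *likely* if it fails with probability at most $2e^{-L}$. Each proof below uses $O(nS^2AHT^2L)$ likely events with a small implied constant. By the choice of $L$, they all hold with probability at least $1-\delta$.

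**Lemma 3.** *Fix an agent $i$, a Markov policy $\pi$, a kernel $P'$ and $\epsilon\le1/100$. Let $y_h(s)\in[0,1]$ be the expected remaining cost under $\pi$ and $P'$. Put $g_h=\varphi(y_h)$, where $\varphi(y)=(1+2\epsilon)y-\epsilon y^2$. Then $0\le g_h\le(1+2\epsilon)y_h$, and with $x=(s,a)$,*

$$\sum_a\pi_h(a\mid s)\Big[c_i(x)+P'_xg_{h+1}+\frac\epsilon2\mathrm{Var}_{P'_x}g_{h+1}\Big]\le g_h(s).$$

*Proof.* We have $P'_xg_{h+1}=\varphi(P'_xy_{h+1})-\epsilon\,\mathrm{Var}_{P'_x}y_{h+1}$. The slope of $\varphi$ on $[0,1]$ lies in $[1,\sqrt2]$. Hence the bracket is at most $\varphi(c_i(x)+P'_xy_{h+1})$. Now average over $a$ and use concavity. ∎

## B Analysis of the Planner

Here we analyze the *ideal simulation*. It is the simulation of Algorithm 1 with unlimited queues of independent samples, stopped if some $N_x$ exceeds $HT$. Its law is unchanged if we draw a dataset for every pair and every sample size in advance, independently of the simulated episodes. We do so throughout this appendix.

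Each $N_x$ doubles at most $K+1$ times. We will see that $V^j\le1$, so $E^j_h(x)\le K$, and test (2) cannot fail at $x$ once $\beta_x\ge KJ$. Thus each $\beta_x$ doubles at most $2K$ times, and there are at most $B=LSA$ blocks.

A *profile* is a sequence of at most $B$ configurations with all $N_x\le HT$. It starts at the initial configuration and doubles one entry at a time. There are at most $(2SA+1)^B$ profiles.

### B.1 Deterministic Properties

By Lemma 2(c), each list of agents is accepted with probability at least $1/2$. For accepted lists, $c^j$ is nondecreasing in $j$, and

$$c^j\le c_\lambda\le(1+\gamma)c^j+\frac{\tau_j^2}{\gamma H}\qquad\text{for all }\gamma\in(0,1].\tag{3}$$

This is immediate for $j=0$. Otherwise, take the largest $k$ in the definition of $c^j$. Then $\sqrt{Hc_\lambda}\le\sqrt{H\underline c_k}+\tau_j/2$, and squaring gives (3).

The lists that determine $c^0,\dots,c^j$ contain at most $86L/\tau_j^2$ agents in total. Since $\ln n\le L/100$, there are at most $\exp(L^2/\tau_j^2)$ choices for them.

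**Lemma 4.** *For any lists and any data, $V^j$ is nondecreasing in $j$, $U^j$ is nonincreasing, and $0\le V^j\le U^j\le1$. If $j$ is not tight at an entry, then $U^{j+1}=U^j$ there. For $0\le p\le j\le J$ and $\eta\ge(j-p)/J$,*

$$V^j-V^p\le\min\big\{2\eta\tau_p/\epsilon,\ 4\eta\sqrt{U^j}\big\},\qquad U^p-U^j\le2\eta\tau_p/\epsilon.$$

*Also, $\mathrm{cap}^j-V^j\le2/(\epsilon J)$.*

*Proof.* Fix an entry $(h,s)$. The function $F^j$ is increasing with slope at least $1$, and $F^j(y)\ge y+\tau_j^2w_h$. The first two assertions follow from the update rule and $U^0=w_h$. Consequently, both $V^j-V^p$ and $U^p-U^j$ are at most

$$F^p(V^p)-F^j(V^p)\le(\tau_p^2-\tau_j^2)/\epsilon\le2\eta\tau_p/\epsilon.$$

The same argument bounds $\mathrm{cap}^j-V^j$.

Now regard $F(y)$ as a function of $\tau$. The minimizing $\gamma$ is at least $\min\{1,\tau\sqrt{w_h/y}\}$, so the derivative in $\tau$ is at most $2\max\{\tau w_h,\sqrt{w_hy}\}$. For $y=V^p$ and $\tau\le\tau_j+\eta$, this is at most $2(\sqrt{U^j}+\eta)$. Hence $V^j-V^p\le4\eta\sqrt{U^j}$ when $\eta\le\sqrt{U^j}$. In the other case, $V^j-V^p\le U^j\le\eta\sqrt{U^j}$. ∎

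In particular, $0\le W^b\le4\eta_b\tau_b/\epsilon$, and so $\theta_bW^b\le4/L^3$.

### B.2 Estimation Error

Define

$$\Gamma^j_h(x)=\sum_{b\in\mathrm{ch}(j)}\theta_b\,\mathrm{Var}_xW^b_{h+1}.$$

**Lemma 5.** *For each profile $\omega$ there are numbers $\psi_x(\omega)\ge\beta_0$, determined by the datasets and nondecreasing when $\omega$ is extended, with the following properties.*

*(a) For every configuration in $\omega$, every choice of lists, all $j<J$ and $h<H$, and all $x$ with $N_x\ge2$,*

$$-3\Gamma^j_h(x)-\frac{\psi_x}{N_x}\le E^j_h(x)-P_xV^j_{h+1}\le\frac{\psi_x}{N_x},\qquad E^j_h(x)\le\hat P_xV^j_{h+1}+\frac{2\psi_x}{N_x}.$$

*(b) It is likely that $\sum_x\psi_x(\omega)\le\Psi:=8L^6SA/\epsilon$ for all profiles simultaneously.*

*Proof.* Fix $\omega$. Reveal the data in the following order. For $b=1,\dots,J-1$, and for each $x$ in turn, reveal batch $b$ of all datasets of $x$. Then reveal the holdouts, one pair $x$ at a time, and regard this as stage $b=J$. For a fixed configuration and fixed lists, $W^b$ depends only on batches with index smaller than $b$.

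Fix $x,b,h$ with $\nu_b\ge1$. Abbreviate $W=W^b_{h+1}$, $\sigma^2=\mathrm{Var}_xW$, $\theta=\theta_b$ and $\mu=\mu_{b,h}(x)$. Each term averaged in $\mu$ has conditional mean $P_xW-2\theta\sigma^2$. Its standard deviation is at most $\sigma+\sqrt2\,\theta\|W\|_\infty\sigma\le1.1\sigma$. Define the scores

$$R=\theta\nu_b\big(|\mu-P_xW+2\theta\sigma^2|-\theta\sigma^2\big)-L^2/\tau_b^2,$$

$$R'=\theta N_x\big(P_xW-\hat P_xW-\theta\sigma^2\big)-L^2/\tau_b^2.$$

By Lemma 2(a), both $e^R$ and $e^{R'}$ have conditional expectation at most $2\exp(-L^2/\tau_b^2)$, given the data revealed before the batch or the holdout, respectively.

For $b<J$, let $X_{x,b}=(\max R-L)_+$. The maximum is over $h$, the configurations in $\omega$, and the lists that determine $c^0,\dots,c^b$. Let $X_{x,J}=(\max R'-L)_+$, where the maximum is also over $b$. An empty maximum contributes $0$. Bounding each maximum by a sum gives

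$$\mathbb E[e^{X_{x,b}}\mid\text{earlier data}]\le1+2BHJe^{-L}\le1+\frac1{SAJ}.$$

Put $\chi_x=\sum_{b\le J}X_{x,b}$. Then $\mathbb E\exp(\sum_x\chi_x)\le e$. By Markov's inequality and a union bound, it is likely that every profile satisfies

$$\sum_x\chi_x\le B\ln(2SA+1)+1+L\le L^2SA.$$

Setting $\psi_x=4L(L^2+\chi_x)/\kappa$ proves (b).

For (a), put $\Delta=\psi_x/(LN_x)$. If $\nu_b\ge1$, then $\theta\nu_b\ge\kappa N_x/(2\tau_b^2)$ and $N_x\ge\nu_b$. The bounds $R,R'\le L+\chi_x$ therefore give

$$P_xW-3\theta\sigma^2-\Delta\le\mu\le P_xW-\theta\sigma^2+\Delta,\qquad\mu\le\hat P_xW+2\Delta.$$

If $\nu_b=0$, then $\mu=0$ and $0\le W\le4/(\epsilon N_x)\le\Delta$. Summing over $b\in\mathrm{ch}(j)$ proves (a), because these increments add up to $V^j$. ∎

From now on, $\psi_x$ refers to the profile followed so far. By part (a), a test can fail at $x$ only if $\beta_x<2\psi_x$. Hence $\beta_x\le4\psi_x$ at all times. Define

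$$\xi_h(x)=\mathbf 1\{h<H\}\frac{\psi_x}{N_x}+\frac2{\epsilon J}.$$

For all $j<J$, $h\le H$ and $x=(s,a)$,

$$V^j_h(s)\le c^j(x)+P_xV^j_{h+1}+\xi_h(x).\tag{4}$$

Indeed, $Q^j_h(x)$ is at most the right side. That side is nondecreasing in $j$, so (4) follows by induction.

If $j$ is tight at $(h,s)$ and $a$ minimizes $Q^j_h(s,\cdot)$, we also have

$$c^j(x)+P_xV^j_{h+1}\le V^j_h(s)+9\xi_h(x)+3\Gamma^j_h(x).\tag{5}$$

This follows from $Q^j_h(x)\le V^j_h(s)+2/(\epsilon J)$, Lemma 5(a) and $\beta_x\le4\psi_x$. The cases $N_x=1$ and $h=H$ of (4) and (5) follow directly from the definition of $Q$, using $\psi_x\ge2$.

### B.3 Optimism

**Lemma 6.** *On an intersection of likely events, every call that passes its tests returns $v\le\langle\lambda,\ell(\pi^\star)\rangle$.*

*Proof.* Apply Lemma 3 to $\pi^\star$ and $P$ to obtain fixed functions $g_{i,h}$. By Lemma 2(a) with $\theta=\epsilon/2$, for each $i,h$ and each holdout it is likely that

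$$\hat P_xg_{i,h+1}\le P_xg_{i,h+1}+\frac\epsilon2\mathrm{Var}_xg_{i,h+1}+\frac{\beta_0}{N_x}.$$

We show by induction on $j$ that $V^j\le\sum_i\lambda_ig_i$. Assume this for $j$. By (2) and (3),

$$Q^j_h(x)\le c_\lambda(x)+\hat P_xV^j_{h+1}-\frac{\beta_0}{N_x}\le\sum_i\lambda_i\Big[c_i(x)+P_xg_{i,h+1}+\frac\epsilon2\mathrm{Var}_xg_{i,h+1}\Big].$$

The final upper bound on $Q^j_h(x)$ also holds when $N_x=1$ or $h=H$. Averaging over $a\sim\pi^\star_h(\cdot\mid s)$ gives $\min_aQ^j_h(s,a)\le\sum_i\lambda_ig_{i,h}(s)$, which completes the induction. Finally, $\langle\rho,g_{i,1}\rangle\le(1+2\epsilon)\ell_i(\pi^\star)$. ∎

### B.4 Cost of the Returned Policy

Condition on the datasets and on everything preceding a simulated episode, including the planner's lists. Write $x_h=(s_h,a_h)$. Let $\bar h$ be the step at which the episode is interrupted, or $H$ if it is not. For the analysis, draw a next state after step $\bar h$ as well.

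**Lemma 7.** *Let $\mathcal E=\mathbb E\sum_{h\le\bar h}\xi_h(x_h)$. Then $\mathbb E\langle\lambda,C\rangle\le(1+8\epsilon)v+24\,\mathcal E$.*

*Proof.* Let $\mathbb E_h$ condition on the trajectory through $x_h$. The event $\{h\le\bar h\}$ is known at that time. Put

$$Z_h=U^{j_{h-1}}_h(s_h),\qquad d_h=10\,\xi_h(x_h)+3\,\Gamma^{j_h}_h(x_h),\qquad u=\mathbb EZ_1,\qquad D=\mathbb E\sum_{h\le\bar h}d_h.$$

*Step 1: drift of the upper estimate.* The indices skipped by the policy are not tight. Lemma 4 therefore gives

$$U^{j_h+1}_h(s_h)\le Z_h,\qquad U^{j_h}_h(s_h)\le Z_h+\frac2{\epsilon J}.\tag{6}$$

Write $j=j_h$, and let $\gamma$ attain the minimum in $F^j_h(V^j_h(s_h))$. By (3) and $w_h=w_{h+1}+1/H$,

$$c_\lambda(x_h)+\mathbb E_hZ_{h+1}\le(1+\gamma)\big(c^j(x_h)+P_{x_h}V^j_{h+1}\big)+\frac{\tau_j^2w_h}\gamma\le Z_h+2d_h.$$

The second inequality uses (5), (6) and $\gamma\le1$. Summing over the episode gives

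$$\mathbb E\sum_{h\le\bar h}c_\lambda(x_h)\le u+2D.\tag{7}$$

Let $\bar Z_h=\max_{h'\le h}Z_{h'}$ and $\bar Z=\bar Z_{\bar h+1}\le1$. Stopping when $Z_h$ first reaches $y$ shows that $\Pr(\bar Z\ge y)\le(u+2D)/y$. Integrating over $y\in[1/J,1]$ gives

$$\mathbb E\bar Z\le1/J+L(u+2D).\tag{8}$$

*Step 2: reduction to single scales.* For $0\le k\le K$, define

$$[j]_k=2^k\lfloor j/2^k\rfloor,\qquad\vartheta_k(j)=\frac\kappa{(2^k/J)\,\tau_{[j]_k}}.$$

Each $b\in\mathrm{ch}(j)$ corresponds to a binary digit $k$ of $j$ that equals one. For that digit, $b=[j]_k$, $b^-=[j]_{k+1}$ and $\theta_b=\vartheta_k(j)\le4\vartheta_{k+1}(j)$. Writing $W^b=(V^j-V^{b^-})-(V^j-V^b)$, we obtain

$$\Gamma^j_h(x)\le10\sum_{k=0}^K\vartheta_k(j)\,\mathrm{Var}_x\big(V^j_{h+1}-V^{[j]_k}_{h+1}\big).\tag{9}$$

*Step 3: total variance at one scale.* Fix $k$, put $\eta=2^k/J$, and fix a multiple $p<J$ of $2^k$. Since $j_h$ is nonincreasing, the steps $h\le\bar h$ with $[j_h]_k=p$ form an interval $\mathcal T_p$. Define

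$$G_h=(V^{j_h}_h-V^p_h)(s_h),\qquad G'_h=(V^{j_h}_{h+1}-V^p_{h+1})(s_{h+1}),\qquad M_h=\min\Big\{4\eta\sqrt{\bar Z_h},\ \frac{2\eta\tau_p}\epsilon\Big\}.$$

The sequence $M_h$ is nondecreasing. For $h\in\mathcal T_p$ we have three facts.

- $0\le G_h\le M_h$. This follows from Lemma 4 applied to $p$ and $j_h+1$, together with (6).
- $0\le G'_h\le M_{h+1}$, again by Lemma 4. If also $h+1\in\mathcal T_p$, then $G_{h+1}\le G'_h$.
- $\mathbb E_hG'_h\le G_h+d_h$. This follows by subtracting (4) at index $p$ from (5), since $c^p\le c^{j_h}$.

The first and third facts give

$$\mathrm{Var}_hG'_h=\mathbb E_h(M_h-G'_h)^2-(M_h-\mathbb E_hG'_h)^2\le\mathbb E_h(M_h-G'_h)^2-(M_h-G_h)^2+2M_hd_h.$$

If $h,h+1\in\mathcal T_p$, the second fact gives

$$(M_h-G'_h)^2\le(M_{h+1}-G_{h+1})^2+M_{h+1}^2-M_h^2.$$

To check this, consider the cases $G'_h\le M_h$ and $G'_h>M_h$ separately. At the last step of $\mathcal T_p$, we use $(M_h-G'_h)^2\le M_{h+1}^2$. The squares now telescope along every path, and their total is at most $2M_{\bar h+1}^2\le32\eta^2\bar Z$. Therefore

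$$\frac\kappa{\eta\tau_p}\,\mathbb E\sum_{h\in\mathcal T_p}\mathrm{Var}_hG'_h\le32\kappa\frac\eta{\tau_p}\,\mathbb E\bar Z+\frac{4\kappa}\epsilon\,\mathbb E\sum_{h\in\mathcal T_p}d_h.$$

*Step 4: summing the scales.* For fixed $k$, the sum $\sum_p\eta/\tau_p$ is a harmonic sum and is at most $K+1$. Sum the last display over $p$ and $k$, and use (9):

$$D\le10\,\mathcal E+960\kappa(K+1)^2\,\mathbb E\bar Z+\frac{120(K+1)\kappa}\epsilon D\le10\,\mathcal E+\frac\epsilon L\,\mathbb E\bar Z+\frac D{100}.$$

Substitute (8), and use $\epsilon\le1/100$ and $\mathcal E\ge2/(\epsilon J)$. This yields $D\le11\,\mathcal E+2\epsilon u$.

Taking $\gamma=\epsilon$ in $F^{J-1}_1$ shows that $u\le(1+\epsilon)(1+2\epsilon)v+1/(\epsilon J^2)$. Thus the right side of (7) is at most $(1+8\epsilon)v+23\,\mathcal E$. An interruption adds at most $1$ to the cost. Its probability is $\mathbb E\sum_{h\le\bar h,\,h<H}1/N_{x_h}\le\mathcal E$. ∎

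## C Proof of Theorems 1 and 2

### C.1 The Queues Do Not Run Out

Give each pair $x$ an infinite list of independent samples from $P(\cdot\mid x)$. Real transitions from $x$ reveal this list in order, and the ideal simulation reads the same list in order. The learner's simulation then agrees with the ideal one until the learner gives up.

**Lemma 8.** *On an intersection of likely events, the learner never gives up.*

*Proof.* Fix $x$ and a power of two $N\le HT$. In this proof, visits are counted only at steps $h<H$.

We first bound the supply. Let $X_m$ indicate that simulated episode $m$ is interrupted at $x$ while $N_x=N$. Apply Lemma 2(b), with $\theta=1/2$, to all initial segments. When the $L^2$-th such interruption occurs, the conditional means satisfy $\sum_m\bar X_m\ge L^2/2$.

For a complete episode, let $Y=\min\{1,(\text{number of visits to }x)/N\}$. Then $\bar X_m\le\mathbb E_{\pi^m}Y$. Once the blocks containing these simulated episodes have been replayed, the conditional means of $Y$ over the real episodes sum to at least $50L^2$. Apply Lemma 2(b) again, now to initial segments of the real process. The realized values of $Y$ sum to at least $25L^2-2L\ge20L^2$. So at least $20L^2N$ real transitions from $x$ are available before the simulation begins to use size $2N$. In particular, $2N\le HT$.

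We now bound the demand. At size $1$, the simulation consumes no samples from $x$. At size $N'\ge2$, the dataset uses at most $L^2N'$ samples. Simulated episodes use at most $2L^2N'$ more, unless $2L^2N'$ coins of bias $1/N'$ show fewer than $L^2$ heads. That has probability at most $e^{-L^2/4}$. The total demand through size $2N$ is therefore at most $12L^2N$, which is less than the supply. ∎

### C.2 Regret

It remains to bound the regret of the mixtures produced by the ideal simulation. Let $\lambda^m$ and $\mathcal E^m$ be the weights and the error term of simulated episode $m$. We assume the events of Lemmas 5 and 6. We also assume Lemma 2(b) on all intervals for the sequences named below.

*Total error.* Let $X_m=\min\{1,\psi_x/\Psi\}$ if episode $m$ is interrupted at $x$, and $X_m=0$ otherwise. A visit to $x$ at a step $h<H$ causes an interruption with probability $1/N_x$. Since $J\ge HT$,

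$$\mathcal E^m\le\Psi\bar X_m+\frac2{\epsilon T}.$$

Each pair has at most $L^2(K+1)\le L^3$ interruptions. The numbers $\psi_x$ only increase, and their sum is at most $\Psi$. Hence $\sum_mX_m\le L^3$. Lemma 2(b) with $\theta=1/2$ gives $\sum_m\bar X_m\le3L^3$, and so

$$\sum_m\mathcal E^m=O(L^9SA/\epsilon).\tag{10}$$

*One block.* Fix a nonempty block $I$, and put $f^m=(1-10\epsilon)C^m-z^m\in[-1,1]^n$. Compare the weight of agent $i$ with the total weight, using $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$. This gives the Prod bound [CMS07],

$$\sum_If^m_i\le\sum_I\langle\lambda^m,f^m\rangle+\epsilon\sum_I(f^m_i)^2+\frac{\ln n}\epsilon.$$

Apply Lemma 2(b) with $\theta=\epsilon$ to $\langle\lambda^m,C^m\rangle$, and then apply Lemma 7. Since $\langle\lambda^m,z^m\rangle\ge v^m$ and $(1-10\epsilon)(1+\epsilon)(1+8\epsilon)\le1$, we get

$$\sum_I\langle\lambda^m,f^m\rangle\le24\sum_I\mathcal E^m+\frac L\epsilon.$$

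An interruption can only increase the recorded cost, so the conditional mean of $C^m_i$ is at least $\ell_i(\pi^m)$. Lemma 2(b) then gives

$$\sum_IC^m_i\ge(1-\epsilon)\sum_I\ell_i(\pi^m)-\frac L\epsilon.$$

Combining these three inequalities with $(f^m_i)^2\le C^m_i+z^m_i$ yields

$$(1-12\epsilon)\sum_I\ell_i(\pi^m)\le(1+\epsilon)\sum_Iz^m_i+24\sum_I\mathcal E^m+\frac{3L}\epsilon.$$

Let $\pi_I$ be the mixture played for this block, and let $z_I$ be the average target. We have shown that

$$\ell(\pi_I)\le(1+15\epsilon)z_I+\zeta_I\mathbf 1,\qquad\text{where}\quad|I|\,\zeta_I=28\sum_I\mathcal E^m+\frac{4L}\epsilon.$$

By Lemma 6, $\ell(\pi^\star)$ is feasible in step 3 of Algorithm 1. So $\Phi(z^m)\ge\Phi(\ell(\pi^\star))$ for every $m$. By quasi-concavity, the same holds for $z_I$. Property (1) now gives

$$\Phi(\ell(\pi^\star))-\Phi(\ell(\pi_I))\le15\epsilon+\Lambda\zeta_I.$$

*All blocks.* There are at most $LSA$ blocks, and $\pi_I$ is played $100|I|$ times. By (10) and Lemma 8, the normalized regret is at most

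$$15\epsilon T+O(\Lambda L^9SA/\epsilon).$$

If $\epsilon<1/100$, this is $O(\sqrt{\Lambda L^9SAT})$. Otherwise the trivial bound $T$ already has that order. Lemma 1 and the scale factors give Theorems 1 and 2. ∎

## D Proof of Theorem 3

Let $\Lambda=n$ for Nash welfare, and $\Lambda=1$ for the other measures. Set

$$S'=S-2,\qquad p=\frac1{2\Lambda},\qquad\Delta=\min\Big\{\frac p2,\ \sqrt{\frac{pS'A}{32T}}\Big\}.$$

The initial state is uniform on $S'$ states. The other two states, good and bad, are absorbing. Every agent receives reward $0$ in the bad state and $1$ elsewhere. Each initial state $s$ has a special action $a_s$, chosen uniformly and independently. This action leads to the bad state with probability $p-\Delta$, and every other action does so with probability $p$. The remaining probability goes to the good state.

Let $y_t(s,a)$ be the probability that $\pi_t$ begins with action $a$ when $s_1=s$. Put $y_t=\frac1{S'}\sum_sy_t(s,a_s)$. Every agent has loss $\frac{H-1}H(p-\Delta y_t)$.

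For a common loss $z\in[0,p]$, we have $-\frac d{dz}\Phi(z\mathbf 1)\ge\Lambda/2$. For Nash welfare, this is the inequality $n(1-p)^{n-1}\ge n/2$. The normalized regret in episode $t$ is therefore at least $\Lambda\Delta(1-y_t)/4$.

Fix $s$ and the special actions of the other states. Let $\mathbb E_a$ refer to the model with $a_s=a$, and $\mathbb E_0$ to the model with no special action at $s$. Let $T_a$ count the plays of $(s,a)$, and put $Y_a=\frac1T\sum_ty_t(s,a)\in[0,1]$. Since $\mathrm{kl}(p,p-\Delta)\le4\Delta^2/p$, the chain rule and Pinsker's inequality give

$$\mathbb E_aY_a\le\mathbb E_0Y_a+\sqrt{2\Delta^2\,\mathbb E_0T_a/p}.$$

We have $\sum_aY_a=1$ and $\sum_a\mathbb E_0T_a=T/S'$. By concavity of the square root,

$$\frac1A\sum_a\mathbb E_aY_a\le\frac1A+\sqrt{\frac{2\Delta^2T}{pS'A}}\le\frac34.$$

Averaged over the models, the normalized regret is thus at least

$$\frac{\Lambda\Delta T}{16}\ge\frac1{128}\min\big\{T,\sqrt{\Lambda S'AT}\big\}.$$

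At least one model attains this bound. ∎

## E Proof of Theorem 4

By Lemma 2(c) and a union bound, we may assume that $P$ lies in every confidence set. Let $P'$ be the kernel chosen in episode $t$, and let $z^t$ be the loss vector of $\pi_t$ under $P'$. Then $\Phi(z^t)\ge\Phi(\ell(\pi^\star))$, and

$$\mathsf d_x^2:=\sum_y\big(\sqrt{P(y\mid x)}-\sqrt{P'(y\mid x)}\big)^2\le\frac{8SL}{N_t(x)}.$$

Fix $\epsilon\le1/100$, which here is used only in the analysis. Take $g$ from Lemma 3 for agent $i$, policy $\pi_t$ and kernel $P'$. Write $P-P'=2\sqrt{P'}(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})^2$, center $g$ at $P'_xg$, and apply Cauchy–Schwarz:

$$(P_x-P'_x)g\le2\,\mathsf d_x\sqrt{\mathrm{Var}_{P'_x}g}+2\,\mathsf d_x^2\le\frac\epsilon2\mathrm{Var}_{P'_x}g+\frac{24SL}{\epsilon N_t(x)}.$$

Let $X_t=\min\{1,\sum_{h<H}1/N_t(x_{t,h})\}$, with conditional mean $\bar X_t$. Sum the inequality of Lemma 3 along the true trajectory, using the last display at each step $h<H$. Stop after the first step at which the running sum of $1/N_t$ reaches $1$, or at the end of the episode. The stopped sum is at most $2X_t$, and the cost remaining after the stop is at most $X_t$. Therefore

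$$\ell_i(\pi_t)\le(1+2\epsilon)z^t_i+\frac{49SL}\epsilon\bar X_t.$$

Since $\min\{1,y\}\le2\ln(1+y)$ for $y\ge0$,

$$\sum_tX_t\le2\sum_x\sum_t\ln\frac{N_{t+1}(x)}{N_t(x)}=O(SAL).$$

Lemma 2(b) gives the same order for $\sum_t\bar X_t$. By (1), the normalized regret is at most $2\epsilon T+O(\Lambda S^2AL^2/\epsilon)$. Take $\epsilon=LS\sqrt{\Lambda A/T}$ if this is at most $1/100$, and use the trivial bound $T$ otherwise. In both cases the normalized regret is $O(LS\sqrt{\Lambda AT})$. ∎
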